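\documentclass[10pt,journal,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\conv}{\operatorname{conv}}

\begin{document}
\title{The Capacity Loss of Selfish Association in Multichannel Networks with Several Base Stations per Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Base station association and power control are studied for the uplink of a multichannel network in which up to $b$ base stations share each channel. For a continuum of mobiles without power limits, we determine the worst case factor by which feasible traffic must be scaled down before selfish channel selection is sure to carry it. Without tolls this factor is exactly $b$, even when the gains follow a path loss law in the plane. For arbitrary gains, tolls that treat identical channels alike can bring it arbitrarily close to $(b+1)/2$, and no lower. In planar networks with path loss exponent above $2$, the best such tolls achieve $\Theta(\log b)$, whatever the number of channels and the placement of the nodes. These planar tolls are explicit and yield a game with a convex potential. Finally, if no mobile is heard by more than $d\ge2$ base stations of a channel, a factor $d$ suffices for a feasible equilibrium to exist without tolls. For general gains, any smaller factor is NP-hard to achieve, already with two channels.
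\end{abstract}

\section{Introduction}
A cellular operator usually holds several frequency bands and reuses each of them at many base stations~(BSs). A mobile must then pick a band, a BS in that band, and a transmit power that meets its quality of service target. Its choice affects every BS that uses the band. Since central coordination is costly, one would like to leave these choices to the mobiles, and to know how much of the network's capacity is given up by doing so.

Two extreme cases are well understood. For a single channel, Yates~\cite{yates} and Hanly~\cite{hanly} show that selfish association and power updates converge whenever the targets can be met at all; see also Foschini \& Miljanic~\cite{fm} and the survey by Chiang et al.~\cite{chiang}. Singh et al.~\cite{sks} treat many channels with one BS on each. They show that a continuum of mobiles then plays a game with a convex potential, so that again all feasible traffic is carried. Hong et al.~\cite{hong} study rate maximization when access points have disjoint bands. Yates~\cite[Section~VI]{yates} points out that his framework does not cover channel selection, and Singh et al.\ close by asking for an extension to several BSs per channel. One obstacle is that the feasible region of a shared channel is not convex~(see Wong~\cite{wong}). Linear substitutes for it are used in admission control~(Evans \& Everitt~\cite{ee}).

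Worst case guarantees are known for the related problem of link scheduling under geometric path loss. Kesselheim~\cite{kess} approximates the largest feasible set of links within a constant factor. Halld\'orsson \& Tonoyan~\cite{ht} approximate feasibility by conflict graphs within $O(\log^*\Delta)$, where $\Delta$ is the ratio of link lengths. With arbitrary gains, scheduling encodes graph coloring~(Goussevskaia et al.~\cite{ghw}). In these works the receivers are prescribed, and the approximation is paid for in additional, interchangeable slots. In our problem the receivers are chosen, and the channels are fixed, each with its own BSs.

We consider the general multichannel multicell uplink, with at most $b$ BSs per channel. In the spirit of the bicriteria bound of Roughgarden \& Tardos~\cite{rt}, we compare selfish mobiles with a central planner who must carry more traffic. The \emph{capacity loss} of a mechanism is the least factor $\lambda$ such that its equilibria carry the traffic whenever the planner can carry $\lambda$ times as much. Tolls may depend on the gains and the loads of a channel, but not on its label. For a continuum of mobiles without power limits, we obtain the following worst case values.
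\begin{center}
\begin{tabular}{lcc}
\hline
 & no tolls & infimum over tolls\\
\hline
arbitrary gains & $b$ & $(b+1)/2$\\
planar path loss, $\alpha>2$ & $b$ & $\Theta(\log b)$\\
\hline
\end{tabular}
\end{center}

The last entry is our main result. We partition the plane into \emph{zones}, using only the BS positions of a channel. A feasible channel has load $O(1)$ in every zone, and a channel whose zone loads are at most a small multiple of $1/\log b$ is feasible. Thus, up to a logarithmic factor, every planar network has the capacity constraints of the model in~\cite{sks}, with zones in place of BSs. Tolls on zones give a convex potential game whose equilibria also use little power. The constant in the loss depends on the path loss exponent $\alpha$, but not on the numbers of channels or mobiles, or on any ratio of distances.

For arbitrary gains we show that computation imposes similar limits. A loss of order $b$ is unavoidable for polynomial time algorithms unless $\mathrm{P}=\mathrm{NP}$. If each mobile is heard by at most $d\ge2$ BSs per channel, the threshold for such algorithms is exactly $d$, and a feasible untolled equilibrium exists at that threshold. We make no hardness claim for planar networks.

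Section~\ref{sec:pre} sets up the model. Section~\ref{sec:selfish} analyzes the game without tolls. We study pricing for arbitrary gains in Section~\ref{sec:arb}, and for planar networks in Section~\ref{sec:plane}. Section~\ref{sec:concl} lists open questions. The two longest proofs are in the appendices.

\section{Preliminaries}\label{sec:pre}
\subsection{System Model}
There are finitely many channels. Channel $k$ is used by a set $\cN_k$ of at most $b$ BSs. These sets are disjoint, so a site with several carriers counts once for each. There are finitely many classes of nonatomic mobiles. Class $l$ has mass $M_l$ and requires a signal to interference plus noise ratio~(SINR) density $\gamma_l$. Its \emph{load} is $w_l=\gamma_lM_l>0$, and we call $\w=(w_l)$ the \emph{traffic}.

The gain from class $l$ to BS $j$ is $h_{lj}\ge0$, and $j$ \emph{hears} $l$ if $h_{lj}>0$. A channel is \emph{available} to $l$ if one of its BSs hears $l$. Every class has an available channel. A mobile is decoded at one BS and interferes at all BSs of its channel. The noise power is $1$, and transmit powers are not limited.

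A network is \emph{planar} if the BSs are points of $\mathbb{R}^2$, class $l$ is at a point $z_l$ that is not a BS, and $h_{lj}=|z_l-j|^{-\alpha}$ for a fixed $\alpha>2$.

A \emph{profile} $\x=(x_{lk})$ divides each $w_l$ among the channels available to $l$. We write $\x_k$ for the load vector of channel $k$. Let $I_j>0$ stand for the total received power, noise included, at BS $j$. For $j\in\cN_k$, and classes to which $k$ is available, define
\begin{align*}
p_{lk}(I)&=\min_{i\in\cN_k}\frac{I_i}{h_{li}},\qquad
a_{lj}(I)=\frac{h_{lj}\,p_{lk}(I)}{I_j},\\
\rho_j(\x_k,I)&=\sum_l x_{lk}\,a_{lj}(I).
\end{align*}
Here $p_{lk}$ is the least power per unit load that class $l$ needs on channel $k$. We fix a BS attaining the minimum and say that it \emph{serves} $l$. Always $a_{lj}\le1$, with equality at the serving BS.

The SINR targets on channel $k$ can be met if and only if some $I$ satisfies
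\begin{equation}\label{eq:feas}
I_j\ge T_j(I):=1+\sum_l x_{lk}h_{lj}p_{lk}(I),\quad j\in\cN_k.
\end{equation}
By scaling $I$, this is equivalent to the existence of an $I$ with $\rho_j(\x_k,I)<1$ for all $j\in\cN_k$. We call such an $I$ a \emph{witness}, and write $\cC_k$ for the set of these \emph{feasible} load vectors. It is closed under decreasing the loads. A profile is feasible if $\x_k\in\cC_k$ for all $k$, and a traffic is feasible if it has a feasible profile.

\subsection{Power Control on One Channel}
The map $T$ is a standard interference function, so the following holds.
\begin{proposition}[Yates~\cite{yates}, Hanly~\cite{hanly}]\label{prop:yates}
If $\x_k\in\cC_k$, then $T$ has a unique fixed point. It is the componentwise least solution of~\eqref{eq:feas}, and the iteration $I\leftarrow T(I)$ converges to it from any start.
\end{proposition}

For any $\x_k$, the iteration started from $I\equiv1$ increases to a limit, which is finite exactly when $\x_k\in\cC_k$. Let $c_{lk}(\x_k)\in(0,\infty]$ be the value of $p_{lk}$ at this limit. The total power of a feasible profile is $P(\x)=\sum_{l,k}x_{lk}c_{lk}(\x_k)$.

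For a set $S$ of BSs, let $w(S)$ be the load of the classes heard by no BS outside $S$. Under a witness, each BS serves load less than $1$. Hence
\begin{equation}\label{eq:hall}
\w\text{ feasible}\ \Longrightarrow\ w(S)<|S|\text{ for all }S\ne\emptyset.
\end{equation}

\begin{lemma}\label{lem:01}
Consider a load vector on one channel.
\begin{enumerate}
\item Order the BSs, and assign each class to the first BS that hears it. If each BS gets load less than $1$, the vector is feasible.
\item Let the gains be $0$ or $1$. If each BS of a nonempty set $S$ hears load at least $1$ from classes that, on this channel, are heard only in $S$, the vector is infeasible.
\item Feasibility is preserved by multiplying all the gains of a class by a positive constant, and by sufficiently small perturbations of the gains.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
1) Put $I_j=M^r$ at the $r$th BS. As $M\to\infty$, $\rho_j$ tends to the load assigned to $j$. 2) For any $I$, a BS that minimizes $I_j$ over $S$ has $\rho_j\ge1$. 3) The quantity $a_{lj}=(h_{lj}/I_j)/\max_i(h_{li}/I_i)$ is invariant under the scaling and continuous in the gains.
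\end{IEEEproof}

\subsection{Population Games and Pricing}
Mobiles choose channels, while the iteration of Proposition~\ref{prop:yates} sets the BSs and the powers within each channel. In the \emph{untolled game} the costs are the $c_{lk}$. As in~\cite{sks}, a toll is only a modification of the cost that a mobile is programmed to minimize.

\begin{definition}
A \emph{pricing scheme} gives each channel cost functions $\bar c_{lk}(\x_k)\in(-\infty,\infty]$. They may depend on $b$ and on the channel's gains~(or node positions), but not on its index $k$. A profile is a \emph{Nash equilibrium}~(NE) if $x_{lk}>0$ implies $\bar c_{lk}(\x_k)\le\bar c_{lk'}(\x_{k'})$ for all $k'$ available to $l$.
\end{definition}

The untolled game and the marginal cost tolls of~\cite{sks} are examples. If the costs are the partial derivatives of a convex $C^1$ potential, the NEs are its minimizers~(Sandholm~\cite{sandholm}).

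\begin{definition}
A scheme \emph{supports} $\w$ if a NE exists and every NE is feasible. Its \emph{capacity loss} on a family of networks is the infimum of the $\lambda\ge1$ such that, in each network of the family, it supports every $\w$ for which $\lambda\w$ is feasible.
\end{definition}

The next lemma uses the evenly split profile, which Singh et al.~\cite{sks} use to show that marginal cost tolls can have suboptimal equilibria.

\begin{lemma}\label{lem:even}
Suppose that a channel has feasible load vectors $\y,\y'$ such that $(\y+\y')/(2\lambda)$ is infeasible. On the network consisting of two copies of this channel, every pricing scheme has loss at least $\lambda$.
\end{lemma}
\begin{IEEEproof}
For $\w=(\y+\y')/\lambda$, the traffic $\lambda\w$ is feasible. The profile with $\w/2$ on each copy is a NE by symmetry, and is infeasible.
\end{IEEEproof}

\section{Selfish Association}\label{sec:selfish}
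\subsection{Existence of Feasible Equilibria}
We first describe how the powers diverge when no feasible equilibrium exists.

\begin{lemma}\label{lem:blow}
Suppose that the untolled game has no feasible NE. Then there are a nonempty set $S$ of BSs and a sequence of profiles $\x^n$ and vectors $I^n$ such that
\begin{enumerate}
\item $x^n_{lk}>0$ only if $k$ minimizes $p_{lk}(I^n)$,
\item $I^n_i/I^n_j\to0$ for $i\notin S$ and $j\in S$,
\item $\liminf_n\rho_j(\x_k^n,I^n)\ge1$ for all $k$ and $j\in S\cap\cN_k$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Consider pairs $(\x,I)$ with all $I_j\in[1,n]$. Map such a pair to the set of pairs $(\x',I')$ in which $\x'$ uses only channels minimizing $p_{lk}(I)$, and $I'_j=\min\{n,T_j(I)\}$, with $T$ computed from $\x$. Kakutani's theorem gives a fixed point $(\x^n,I^n)$. If all $I^n_j<n$, then $I^n=T(I^n)$, and $\x^n$ is a feasible NE by Proposition~\ref{prop:yates}. So $\max_jI^n_j=n$.

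Pass to a subsequence on which $I^n/n$ converges, and let $S$ be the support of the limit. The first two properties are immediate. The third holds because $I_j^n\le T_j(I^n)$ means $\rho_j\ge1-1/I^n_j$.
\end{IEEEproof}

Let $d\le b$ be the largest number of BSs of one channel that hear the same class.

\begin{proposition}\label{prop:exist}
If $d\,w(S)<|S|$ for all nonempty $S$, the untolled game has a feasible NE. In particular, it has one if $d\w$ is feasible.
\end{proposition}
\begin{IEEEproof}
Suppose not, and apply Lemma~\ref{lem:blow}. If class $l$ is heard by some $i\notin S$, then for $j\in S\cap\cN_k$ the first two properties give
\[
x^n_{lk}a_{lj}(I^n)\le w_l\frac{h_{lj}I^n_i}{h_{li}I^n_j}\to0 .
\]
Any other class contributes at most $dw_l$ to $\sum_{j\in S}\rho_j$. The third property now gives $|S|\le d\,w(S)$, a contradiction. The last claim follows from~\eqref{eq:hall}.
\end{IEEEproof}

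\subsection{The Capacity Loss}
\begin{proposition}\label{prop:selfish}
The untolled game has capacity loss exactly $b$, both on all networks and on planar networks with at most $b$ BSs per channel.
\end{proposition}
\begin{IEEEproof}
Let $b\w$ be feasible. A NE exists by Proposition~\ref{prop:exist}. Take any NE, and suppose that its set $J$ of infeasible channels is nonempty.

On a channel $k\in J$, let $u$ be the load of the classes with infinite cost. Along the iteration that defines the costs, the other classes use bounded power. Hence $T_j(I)\le B+uI_j$ for a constant $B$. The iteration diverges, so $u\ge1$.

At a NE, a class that incurs infinite cost has all its available channels in $J$. Thus $S=\bigcup_{k\in J}\cN_k$ satisfies $b\,w(S)\ge b|J|\ge|S|$, contrary to~\eqref{eq:hall}. The loss is therefore at most $b$. Example~\ref{ex:circle} gives the lower bound.
\end{IEEEproof}

\begin{example}\label{ex:circle}
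Place classes of unit load at distinct points $z_u$ of the unit circle. For each class $u$ there is a channel $u$, whose BSs lie on the outward radial ray from $z_u$.

No NE is feasible. Indeed, suppose that one is, and let $v$ be a class of least cost. Each BS of a channel $u\ne v$ is strictly closer to $z_u$ than to $z_v$. If $v$ used channel $u$, class $u$ would have a smaller cost than $v$. So $v$ puts its whole unit load on channel $v$, which is infeasible.

We now choose the positions so that a planner does well. Let $\xi\to0$, and suppose that $|z_u-z_v|=(1+o(1))\xi^{2t(u,v)}$ for positive integers $t(u,v)$, $u\ne v$. Take $t(u,u)$ larger than all of these, and call $t(u,v)$ the \emph{level} of $v$ on channel $u$. Select at most $b$ levels for channel $u$. For each selected $t$, put a BS at distance $\xi^{2t+1}$ from $z_u$.

For a class of selected level $t$, divide its gains on this channel by the largest one. They tend to $1$ at the BSs $t'\ge t$ and to $0$ at the BSs $t'<t$. By Lemma~\ref{lem:01}, for any $\theta<1$ and small $\xi$, channel $u$ can carry load $\theta$ from each selected level simultaneously.

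Index the classes by $u\in\{0,1\}^{b-1}$, and put $z_u$ at angle $\sum_iu_i\xi^{2i}$. Then $t(u,v)$ is the first position at which $u$ and $v$ differ. Set $t(u,u)=b$, select all $b$ levels, and share each level equally among its classes. By symmetry each class is carried at load $\theta b$. The loss is thus at least $b$.
\end{example}

\begin{remark}
For $b\ge2$, a loss of $b-1$ needs only $b^2$ channels. Use the angles $\xi^{2u}$, $u=1,\dots,b^2$, so that $t(u,v)=\min(u,v)$. Channel $u$ carries load $\theta$ from each existing class among $u-b+2,\dots,u$. If $u\le b^2-b$, it also shares level $u$ equally among the last $b$ classes. Every class receives at least $\theta(b-1)$.
\end{remark}

\section{Pricing for Arbitrary Gains}\label{sec:arb}
\subsection{Optimal Tolls}
Lemma~\ref{lem:even} ties the power of tolls to the distance between $\cC_k$ and its convex hull. We now find the worst case of this distance.

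\begin{proposition}\label{prop:hull}
For any gains and any $\lambda>(b+1)/2$, the closed convex hull of $\cC_k$ is contained in $\lambda\cC_k$.
\end{proposition}
\begin{IEEEproof}
Let $\y\in\cC_k$ have witness $I^*$, and let $I$ be any positive vector. Rank the BSs by decreasing $I_j/I^*_j$. We claim that the BS $j$ of rank $r$ satisfies
\begin{equation}\label{eq:rank}
\rho_j(\y,I)\le r .
\end{equation}
If, under $I^*$, class $l$ is served by a BS $i$ of rank at least $r$, then
\[
a_{lj}(I)\le\frac{h_{lj}I_i}{h_{li}I_j}\le\frac{h_{lj}I^*_i}{h_{li}I^*_j}=a_{lj}(I^*).
\]
These classes together contribute less than $1$. Each of the other $r-1$ BSs serves load less than $1$, and $a_{lj}\le1$. This proves~\eqref{eq:rank}.

Suppose now that $\lambda\x_k$ lies in the closed convex hull and $\x_k\notin\cC_k$. After a slight decrease of $\lambda$, the vector $\lambda\x_k$ is dominated by a convex combination of finitely many feasible vectors. Apply Lemma~\ref{lem:blow} to channel $k$ alone, with traffic $\x_k$. For large $n$, the set $S$ occupies the first $|S|$ ranks with respect to each of the finitely many witnesses. By~\eqref{eq:rank} and linearity,
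\[
\lambda\sum_{j\in S}\rho_j(\x_k,I^n)\le\frac{|S|(|S|+1)}{2}.
\]
Letting $n\to\infty$ gives $\lambda\le(b+1)/2$, a contradiction.
\end{IEEEproof}

\begin{proposition}\label{prop:tolls}
On networks with arbitrary gains and at most $b$ BSs per channel, the infimum of the capacity losses of pricing schemes is $(b+1)/2$.
\end{proposition}
\begin{IEEEproof}
Fix $\lambda>(b+1)/2$. Let $V_k(\x_k)$ be the squared Euclidean distance from $\lambda\x_k$ to the closed convex hull of $\cC_k$. It is convex and $C^1$. Take its partial derivatives as the costs. If $\lambda\w$ is feasible, the potential $\sum_kV_k$ has minimum $0$. The NEs are its minimizers, and they are feasible by Proposition~\ref{prop:hull}.

For the lower bound, take BSs $1,\dots,b$ and gains in $\{0,1\}$. For each $t=1,\dots,b$, let one class be heard by $\{1,\dots,t\}$ and another by $\{t,\dots,b\}$. Let $\y$ and $\y'$ put load $\theta<1$ on each class of the first and of the second kind, respectively. Both are feasible by Lemma~\ref{lem:01}. Every BS hears $b+1$ classes, so $(\y+\y')/(\theta(b+1))$ is infeasible. Apply Lemma~\ref{lem:even} and let $\theta\to1$.
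\end{IEEEproof}

\subsection{Computational Limits}
We do not claim that these tolls are easy to compute. The factor $d$, however, is attained in polynomial time. If $d\w$ is feasible, a flow computation assigns the traffic $\w$ to BSs that hear it, with load less than $1/d$ at each. Keep only the resulting choice of channels. Proposition~\ref{prop:exist}, applied to each channel alone, shows that this profile is feasible. The following result, proved in Appendix~\ref{app:hard}, shows that even a central planner cannot efficiently do better.

\begin{proposition}\label{prop:hard}
For gains in $\{0,1\}$, it is NP-hard to distinguish instances in which $\lambda\w$ is feasible from those in which $\w$ is infeasible, in each of the following cases.
\begin{enumerate}
\item There are two channels, $d\ge2$ and $1\le\lambda<d$ are fixed, and $b$ is unrestricted.
\item The number of channels is unrestricted, and $b\ge9$ and $1\le\lambda<\lfloor b/3\rfloor/2$ are fixed.
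\end{enumerate}
\end{proposition}

\section{Pricing for Planar Networks}\label{sec:plane}
By Proposition~\ref{prop:selfish}, geometry does not reduce the loss of the untolled game. We now show that it reduces the loss with tolls exponentially.

\subsection{Zones}
Fix a channel. For a point $z$ that is not a BS, let $j(z)$ be a nearest BS of the channel and $s(z)=|z-j(z)|$. Let $q(z)$ be the integer power of $2$ with $q(z)\le s(z)<2q(z)$. Let $Q(z)$ be the half-open dyadic square of side $q(z)$ that contains $z$.

\begin{definition}
Let $G(z)$ be the set of BSs of the channel within distance $5q(z)$ of the center of $Q(z)$. A \emph{zone} is a maximal set of points with the same $G(z)$.
\end{definition}

Zones resemble the nodes of a compressed quadtree~\cite{hp}. In particular, one zone may span arbitrarily many distance scales. From the definition,
\begin{equation}\label{eq:G}
|z-j|\le2s(z)\ \Rightarrow\ j\in G(z)\ \Rightarrow\ |z-j|\le6s(z).
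\end{equation}
The load of a zone $Z$ of channel $k$ is $u_Z=\sum_{l:z_l\in Z}x_{lk}$. We write $g_{lk}=s(z_l)^\alpha$ for the power per unit load that class $l$ would need on channel $k$ in the absence of interference. Clearly $c_{lk}\ge g_{lk}$.

\begin{proposition}\label{prop:zones}
Let $\alpha>2$, $0<\epsilon\le1$ and $A=6^\alpha+8^\alpha$. There is a constant $c_0>0$, depending only on $\alpha$ and $\epsilon$, such that the following hold for every planar channel with at most $b$ BSs.
\begin{enumerate}
\item If $\x_k$ is feasible, every zone has load at most $A$.
\item If every zone has load at most $\kappa:=c_0/\ln(2b)$, then $\x_k$ is feasible, and
\[
\sum_lx_{lk}c_{lk}(\x_k)\le(1+\epsilon)\sum_lx_{lk}g_{lk}.
\]
\end{enumerate}
In particular, $\conv\cC_k\subseteq(A/\kappa)\,\cC_k$.
\end{proposition}
\begin{IEEEproof}
1) Take a witness $I$ and a zone with BS set $G$. Let $j_1$ minimize $I_j$ over $G$. By~\eqref{eq:G}, a class of the zone that is served in $G$ has $a_{lj_1}\ge6^{-\alpha}$. Since $\rho_{j_1}<1$, these classes have load at most $6^\alpha$.

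For $j\notin G$, put $v_j=\max_{i\in G}|i-j|$. For $z$ in the zone we have $|z-j|>2s(z)$ and
\[
|z-j|-s(z)\le v_j\le|z-j|+6s(z).
\]
Hence $v_j/4\le|z-j|\le2v_j$. Let $j_2$ minimize $I_jv_j^\alpha$ outside $G$. A class of the zone that is served outside $G$ has $a_{lj_2}\ge8^{-\alpha}$. These classes have load at most $8^\alpha$.

2) This is proved in Appendix~\ref{app:pc}. The last claim follows from the two parts, because zone loads are linear in $\x_k$.
\end{IEEEproof}

\subsection{A Congestion Game Formulation}
We regard the zones of all the channels as facilities. A mobile that picks channel $k$ loads exactly one of them, namely the zone $Z$ of channel $k$ in which it lies. We propose the costs
\begin{equation}\label{eq:toll}
\bar c_{lk}(\x_k)=g_{lk}+\tau(u_Z),\qquad
\tau(u)=\frac{[u-\kappa/2]^+}{[\kappa-u]^+},
\end{equation}
where $[u]^+=\max(u,0)$ and $\tau(u)=\infty$ for $u\ge\kappa$.

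\begin{proposition}\label{prop:main}
Consider a planar network with $\alpha>2$, any number of channels, and at most $b$ BSs per channel. Let $0<\epsilon\le1$ and $\Lambda=2A/\kappa=(2A/c_0)\ln(2b)$. Suppose that $\Lambda\w$ has a feasible profile with total power $P^*$. Then the game with traffic $\w$ and costs~\eqref{eq:toll} has a NE, its NEs are the minimizers of a convex potential, and every NE $\x$ is feasible with
\[
P(\x)\le(1+\epsilon)\,P^*/\Lambda .
\]
\end{proposition}
\begin{IEEEproof}
Define
\[
V(\x)=\sum_{l,k}g_{lk}x_{lk}+\sum_Z\int_0^{u_Z}\tau(u)\,du .
\]
This function is convex, and continuous with values in $[0,\infty]$. It is finite exactly when all $u_Z<\kappa$. There it is $C^1$, with partial derivatives $\bar c_{lk}$.

Let $\x^o$ be the given profile divided by $\Lambda$. By Proposition~\ref{prop:zones}, its zone loads are at most $\kappa/2$. So it pays no toll, and $V(\x^o)\le P^*/\Lambda$. Hence $V$ has a finite minimum, and its minimizers are NEs.

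Conversely, let $\x$ be a NE, and let $J$ be the set of zones with load at least $\kappa$. A class that uses a zone of $J$ has infinite cost, so its zone on every channel belongs to $J$. These classes have total load at least $\kappa|J|$. Under $\x^o$ they also use only zones of $J$, so their load is at most $\kappa|J|/2$. Thus $J$ is empty, $V(\x)$ is finite, and $\x$ minimizes $V$.

The second part of Proposition~\ref{prop:zones} now shows that $\x$ is feasible, and that $P(\x)\le(1+\epsilon)V(\x)\le(1+\epsilon)V(\x^o)$.
\end{IEEEproof}

So the power per unit load at equilibrium is at most $1+\epsilon$ times what the planner needs for the heavier traffic.

\begin{remark}
1) The scheme is distributed. On each channel, a mobile needs its own position, the positions of the BSs within six times its distance to the nearest one, and the load of its zone. One BS per zone can broadcast that load.

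2) Under the best response dynamics $\dot\x=\y-\x$, with $\y$ a best response to $\x$, convexity gives
\[
\dot V=\langle\nabla V(\x),\y-\x\rangle\le-(V-\min V).
\]
From any start with $V<\infty$, the profile therefore stays feasible and $V-\min V$ decays at least as fast as $e^{-t}$. Under the hypothesis of Proposition~\ref{prop:main}, such a start is reached in finite time from any profile by first using the costs $[u_Z-\kappa/2]^+$. Their potential is convex with minimum $0$, so the same inequality applies.

3) If shadowing changes each gain by a factor at most $F$, each $a_{lj}$ changes by a factor at most $F^2$. With $\kappa/F^2$ in place of $\kappa$, the capacity loss is then at most $F^4\Lambda$.
\end{remark}

\subsection{Optimality of the Logarithmic Factor}
\begin{proposition}\label{prop:lower}
On planar networks with two channels and at most $b\ge2$ BSs per channel, every pricing scheme has capacity loss at least $\frac12\lfloor\log_2b\rfloor$. For every smaller $\lambda$, there is a planar channel with $\conv\cC_k\not\subseteq\lambda\cC_k$.
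\end{proposition}
\begin{IEEEproof}
Let $D=\lfloor\log_2b\rfloor$ and $\xi\to0$. For each $u\in\{0,1\}^D$, put a BS at $(\sum_iu_i\xi^{2i},0)$. For each binary word $v$ of length $t\in\{1,\dots,D\}$, put a class at $(\sum_{i\le t}v_i\xi^{2i},\xi^{2t+1})$. Its distance to BS $u$ is $(1+o(1))\xi^{2t+1}$ if $v$ is a prefix of $u$, and at least $(1-o(1))\xi^{2t}$ otherwise. So its normalized gains tend to the indicator of the BSs with prefix $v$.

Let $\y$ put load $\theta<1$ on each word ending in $0$. Order the BSs by the position of their last $0$, with the all-ones word first. In the limit, the first BS that hears such a word $v$ is $v1\cdots1$, and these BSs are distinct. By Lemma~\ref{lem:01}, $\y$ is feasible for small $\xi$. So is the vector $\y'$ with load $\theta$ on each word ending in $1$.

For any $I$, a BS $j$ that minimizes $I_j$ has $a_{lj}\ge h_{lj}/\max_ih_{li}$. This is $1-o(1)$ for each of its $D$ prefixes. Hence $(\y+\y')/(2\lambda)$ is infeasible if $\lambda<\theta D/2$ and $\xi$ is small. Apply Lemma~\ref{lem:even} and let $\theta\to1$.
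\end{IEEEproof}

The convex hull of $\cC_k$ consists of the average loads that time sharing can carry. Propositions~\ref{prop:zones} and~\ref{prop:lower} thus also show that the largest gain of time sharing over power control and BS selection alone, on a planar channel, is $\Theta(\log b)$.

\subsection{Discrete Mobiles}
A discrete mobile with SINR target $\gamma_l$ meets it at BS $j$ exactly when its received power is at least $I_j\gamma_l/(1+\gamma_l)$. Hence~\eqref{eq:feas} applies with $w_l=\gamma_l/(1+\gamma_l)$. The profile must now be \emph{integral}, that is, each mobile uses one channel. The planar guarantee carries over, through a centralized algorithm.

\begin{proposition}
In the setting of Proposition~\ref{prop:main}, suppose that $\Lambda\w$ has a feasible integral profile with total power $P^*$. Then solving and rounding a linear program of polynomial size yields a feasible integral profile for $\w$ with total power at most $(1+\epsilon)P^*/\Lambda$.
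\end{proposition}
\begin{IEEEproof}
Minimize $\sum g_{lk}x_{lk}$ over profiles with all zone loads at most $\kappa/2$. As before, the optimum is at most $P^*/\Lambda$. Shmoys \& Tardos~\cite{st} round a fractional assignment of jobs to machines, in polynomial time, without increasing a linear cost, and adding at most the largest job size to each machine. Apply this with the zones as machines. Integral feasibility of $\Lambda\w$ gives $w_l<1/\Lambda\le\kappa/2$. So the rounded zone loads are at most $\kappa$, and Proposition~\ref{prop:zones} applies.
\end{IEEEproof}

\section{Conclusion}\label{sec:concl}
We determined the worst case capacity loss of a continuum of selfish mobiles when up to $b$ BSs share each channel. Tolls that treat identical channels alike save a factor of almost two for arbitrary gains. In the plane they reduce the loss from $b$ to $\Theta(\log b)$.

Our planar constants are not optimized. We do not know whether a centralized polynomial time algorithm, or tolls that distinguish identical channels, can beat $\log b$ in the plane. Convergence was shown for the zone game only, and the dynamics of the untolled game remain to be studied.

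\appendices
\section{Power Control with Small Zone Loads}\label{app:pc}
We prove the second part of Proposition~\ref{prop:zones} by exhibiting a solution of~\eqref{eq:feas}. The solution is the exponential of a first order interference term. This form is suggested by the bounds of Frazier et al.~\cite{fnv} on Neumann series of quasi-metric kernels, though we use none of their results. Serving each mobile at its nearest BS does not suffice. The main step is to find a slightly more distant BS that sees little short range traffic.

Fix the channel, and merge BSs that are collocated. Let $\mu$ be the measure with mass $x_{lk}$ at $z_l$, so that each zone has measure at most $\kappa$. All integrals below are finite sums. The letter $C$ denotes constants that depend only on $\alpha$ and $\epsilon$. Put $\delta=(\alpha-2)/3$ and $\nu=\alpha-\delta=2+2\delta$. For a BS $j$ and $r\ge0$, define
\[
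\phi(z,j)=\Big(\frac{s(z)}{|z-j|}\Big)^{\nu},\qquad
U_j(r)=\int_{s(z)>r}\phi(z,j)\,d\mu .
\]
Note that $\phi\le1$ and that $U_j$ is nonincreasing.

\subsection{Packing Estimates}
Points with the same square $Q(z)$ lie in one zone. A disc of radius $R\ge q$ meets at most $C(R/q)^2$ dyadic squares of side $q$. Summing over the discs of radii $R,2R,4R,\dots$ about any point $y$ gives, for $R\ge q$,
\begin{equation}\label{eq:pack}
\int_{q(z)=q}\Big(\frac{R}{R+|z-y|}\Big)^{2+\delta}d\mu\le C\kappa\Big(\frac Rq\Big)^2 .
\end{equation}
If $q(z)=q\le2R$ and $|z-j|\ge R$, then
\[
\phi(z,j)\le\Big(\frac{3q}{R}\Big)^\nu\Big(\frac{2R}{2R+|z-j|}\Big)^{2+\delta}.
\]
By~\eqref{eq:pack}, the integral of $\phi(\cdot,j)$ over these points is at most $C\kappa(q/R)^{\nu-2}$. Taking $R=q$, or summing over $q\le2R$, we obtain
\begin{align}
\int_{q(z)=q}\phi(z,j)\,d\mu&\le C\kappa,\label{eq:scale}\\
\int_{s(z)\le2R,\ |z-j|\ge R}\phi(z,j)\,d\mu&\le C\kappa.\label{eq:ring}
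\end{align}

\begin{lemma}\label{lem:comp}
If $0<r\le R$ and $i,j$ are BSs with $|i-j|\le3R$, then
\[
U_i(r)\le U_j(R)+C\kappa\big(1+\ln(R/r)\big).
\]
\end{lemma}
\begin{IEEEproof}
On the set $r<s(z)\le R$, the side $q(z)$ takes at most $2+\log_2(R/r)$ values. So~\eqref{eq:scale} bounds $U_i(r)-U_i(R)$ as required. For $s(z)>R$, the inequality $(1+u)^{-\nu}\ge1-\nu u$ gives
\[
\phi(z,i)-\phi(z,j)\le\nu\frac{|i-j|}{|z-i|}\phi(z,i)\le\frac{3\nu R}{q(z)}\phi(z,i).
\]
Summing~\eqref{eq:scale} with these weights over $q>R/2$ gives $U_i(R)-U_j(R)\le C\kappa$.
\end{IEEEproof}

\subsection{Choice of the Serving BS}
\begin{lemma}\label{lem:shallow}
For every BS $y$ and every $r>0$, there is a BS $i$ with $|i-y|\le2r$ and
\[
U_i(0)\le U_i(r)+C\kappa\ln(2b).
\]
\end{lemma}
\begin{IEEEproof}
We first find a BS whose neighbors occupy few distance scales. Start from $y_0=y$ and $r_0=r$. If no other BS is within distance $r_n$ of $y_n$, stop. Otherwise let $y'$ be a farthest such BS, and put $e_n=|y'-y_n|$ and $r_{n+1}=e_n/5$. The closed discs of radius $2r_{n+1}$ about $y_n$ and $y'$ are disjoint, and both lie in the disc of radius $2r_n$ about $y_n$. Let $y_{n+1}$ be the center of one that contains no more BSs than the other.

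The number of BSs within $2r_n$ of $y_n$ at least halves at each step. So we stop at some $i=y_m$ with $m\le\log_2b$. Since $e_{n+1}\le e_n/5$, we have $|i-y_n|\le1.25e_n$ for $n<m$. In particular $|i-y|\le2r$.

No BS is at a distance in $(0,r_m]$ from $i$. Suppose that a BS $j$ is at distance $u\in(12r_{n+1},r_n]$ from $i$, where $n<m$. Then $u>2.4e_n$, so $|j-y_n|>e_n$. By the choice of $y'$, this forces $|j-y_n|>r_n$. Hence $r_n<u+1.25e_n<2u$. Thus all distances in $(0,r]$ from $i$ to other BSs lie in
\[
\bigcup_{n<m}\big((r_{n+1},12r_{n+1}]\cup(r_n/2,r_n]\big).
\]
This set meets at most $7m$ intervals $[2^t,2^{t+1})$, $t\in\mathbb{Z}$.

We now bound $U_i(0)-U_i(r)$, the integral of $\phi(\cdot,i)$ over $s(z)\le r$. Let ring $t$ be the set $2^t\le|z-i|<2^{t+1}$. By~\eqref{eq:ring}, each ring contributes at most $C\kappa$, and so does the whole region $|z-i|\ge r$. At most four rings have $r/16<2^t<r$. It remains to treat the rings with $2^{t+4}\le r$.

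Call such a ring \emph{quiet} if no BS is at a distance in $[2^{t-2},2^{t+4})$ from $i$. At most $42m$ of these rings are not quiet. Let $z$ lie in a quiet ring $t$, and put $R=|z-i|$. The BSs within $2^{t-2}$ of $i$ are at distances between $3R/4$ and $5R/4$ from $z$. All others are farther than $7R$ from $z$. So $3R/4\le s(z)\le R$, and by~\eqref{eq:G}, $G(z)$ is exactly the set of BSs within $2^{t-2}$ of $i$.

This set is the same for consecutive quiet rings. Each maximal run of quiet rings, finite or not, therefore lies in one zone and contributes at most $\kappa$. There are at most $42m+1$ runs. The total is at most $C\kappa(m+1)$.
\end{IEEEproof}

\subsection{Feasibility}
Set $I_j=e^{2U_j(0)}$, and write $p(z)=\min_jI_j|z-j|^\alpha$. Define $\eta>1$ and $\theta\in(0,1/2)$ by $\eta^3=1+\epsilon$ and $(1+2\theta)^\alpha=\eta$.

Consider a class at $z$, and write $s=s(z)$. Lemma~\ref{lem:shallow} with $y=j(z)$ and $r=\theta s$ gives a BS $i$ with $|z-i|\le(1+2\theta)s$. For any BS $j$, put $R=|z-j|\ge s$. Then $|i-j|\le3R$, and Lemmas~\ref{lem:shallow} and~\ref{lem:comp} give
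\begin{align*}
U_i(0)&\le U_i(\theta s)+C\kappa\ln(2b)\\
&\le U_j(s)+C\kappa\ln(2b)+C\kappa\ln(R/s).
\end{align*}
Choose $c_0$ so small that $2C\kappa\ln(2b)\le\ln\eta$ and $2C\kappa\le\delta$ for all $b\ge1$. Since $p(z)\le I_i|z-i|^\alpha$, we get, for every BS $j$,
\begin{equation}\label{eq:key}
p(z)\le\eta^2s^\alpha\Big(\frac{|z-j|}{s}\Big)^{\delta}e^{2U_j(s)}.
\end{equation}
In particular, $p(z)|z-j|^{-\alpha}\le2\phi(z,j)e^{2U_j(s(z))}$.

Fix $j$ and list the classes as $z_1,z_2,\dots$ in order of nonincreasing $s$. Put $S_n=\sum_{l\le n}x_{lk}\phi(z_l,j)$ and $S_0=0$. Then $U_j(s(z_n))\le S_{n-1}$, and so
\begin{align*}
T_j(I)-1&\le\sum_n2(S_n-S_{n-1})e^{2S_{n-1}}\\
&\le\sum_n\big(e^{2S_n}-e^{2S_{n-1}}\big)=I_j-1 .
\end{align*}
Thus $I$ solves~\eqref{eq:feas}, and the load vector is feasible.

\subsection{Total Power}
Put $E(z)=e^{2U_{j(z)}(s(z))}$ and $W=\int s^\alpha E\,d\mu$. By Proposition~\ref{prop:yates} and by~\eqref{eq:key} with $j=j(z)$, the total power is at most $\eta^2W$.

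Fix $z$, and form the sums $S_n$ for $j=j(z)$. The classes with $s(z_n)>s(z)$ are an initial segment of the list, so
\[
E(z)-1\le\sum_{n:\,s(z_n)>s(z)}2(S_n-S_{n-1})e^{2S_n}.
\]
For one such class, write $z'=z_n$, $s'=s(z')$ and $R=|z'-j|\ge s'$. We have $S_n\le U_j(s'/2)$ and $|j-j(z')|\le2R$. By Lemma~\ref{lem:comp},
\[
S_n\le U_{j(z')}(s')+C\kappa\big(1+\ln(2R/s')\big).
\]
For small $c_0$ this gives $e^{2S_n}\le2(R/s')^\delta E(z')$. Also $|z-z'|\le R+s(z)\le2R$, so $s'+|z-z'|\le3R$. Since $\nu-\delta=2+\delta$, we obtain
\[
E(z)\le1+C\!\int_{s'>s(z)}\!\Big(\frac{s'}{s'+|z-z'|}\Big)^{2+\delta}\!E(z')\,d\mu(z').
\]
Multiply by $s(z)^\alpha$ and integrate over $z$. For fixed $z'$, by~\eqref{eq:pack}, the integral over $z$ is at most
\[
\sum_{q<s'}(2q)^\alpha\,C\kappa\,(s'/q)^2\le C\kappa\,(s')^\alpha,
\]
where we used $\alpha>2$. Hence $W\le\int s^\alpha d\mu+C\kappa W$. For small $c_0$ this gives $W\le\eta\int s^\alpha d\mu$. The total power is then at most $\eta^3\int s^\alpha d\mu=(1+\epsilon)\sum_lx_{lk}g_{lk}$, as claimed.

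\section{Hardness of Approximating the Capacity}\label{app:hard}
We prove Proposition~\ref{prop:hard}. Satisfiability is NP-complete when each clause has two or three literals and each variable occurs at most three times~(Tovey~\cite{tovey}). We may assume that every variable occurs with both signs.

Give each variable a \emph{group} of two \emph{ports}, one per truth value. Give each clause a group with one port per literal. The port of a literal \emph{conflicts} with the port of the value that falsifies it. The formula is satisfiable if and only if one port can be chosen from each group without conflict. Every port has a conflict, and every group has at most three.

Order the ports of each group cyclically, and let $\pi^-$ be the predecessor of $\pi$. Each port $\pi$ will have a row $B_\pi$ of BSs. A gain is $1$ where we say that a class is heard, and $0$ otherwise.

\subsection{Two Channels}
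The rows of the variable groups form channel~1, and those of the clause groups form channel~2. Fix an integer $n$ with $d(1-1/n)>\lambda$. For any $d$ consecutive BSs of a row, create a class of load $1-1/n$ heard by exactly these BSs. Call the first $d-1$ and the last $d-1$ BSs of a row its \emph{gates}. Every other BS hears load $d(1-1/n)$ from these classes.

For each conflict $\{\pi,\pi'\}$ and each pair of gates $j\in B_\pi$, $j'\in B_{\pi'}$, create $2dn$ \emph{small} classes of load $1/n$. Each is heard by $j$, by $j'$, and by two \emph{absorbers}, one in the row preceding $\pi$ and one in the row preceding $\pi'$. Absorbers are not gates, and no BS is the absorber of two classes. Rows of a length depending only on $d$ and $n$ suffice. Each class is heard by at most $d$ BSs per channel. Call this traffic $\w^0$.

Suppose that a conflict-free choice exists. Each conflict has an unchosen port; put its small classes on the channel of that port. In each group, order the rows cyclically starting from the chosen port, and each row from left to right. Every small class is then first heard by its absorber. Each BS is the first to hear at most one class of load $1-1/n$ and at most one small class. By Lemma~\ref{lem:01}, $\theta\w^0$ is feasible for all $\theta<1$.

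Suppose that no such choice exists, and take any profile for $\w^0$. Call a port \emph{locked} if each of its gates hears load at least $d$ from small classes placed on its channel. Each pair of gates of a conflict shares load $2d$, so at least one port of each conflict is locked. If every group had an unlocked port, these ports would form a conflict-free choice. So in some group all ports are locked.

Every BS of that group hears load at least $d(1-1/n)$, from classes that are heard on its channel only within the group. By Lemma~\ref{lem:01}, the traffic $\w=\w^0/(d(1-1/n))$ is infeasible. In the satisfiable case $\lambda\w$ is feasible, which proves the first claim.

\subsection{A Bounded Number of BSs per Channel}
Now each group is a separate channel. Let $m=\lfloor b/3\rfloor$, and create $m$ classes of unit load for each conflict. For each of the two ports $\pi$ of its conflict, such a class is heard by all of $B_\pi$ and by an absorber of its own in $B_{\pi^-}$. The rows consist of the absorbers only. So they are nonempty, and a channel has at most $3m\le b$ BSs. Again call the traffic $\w^0$.

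If a conflict-free choice exists, the same ordering shows that $\theta\w^0$ is feasible for all $\theta<1$. Otherwise, given a profile, call a port locked if the classes of its conflicts put load at least $m/2$ on its channel. As before, all ports of some group are locked, and every BS of that channel hears load at least $m/2$. Hence $\w=2\w^0/m$ is infeasible. In the satisfiable case $\lambda\w$ is feasible for every $\lambda<m/2$. This proves the second claim.

\begin{thebibliography}{99}
\bibitem{yates} R.~D. Yates, ``A framework for uplink power control in cellular radio systems,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~13, no.~7, 1995.
\bibitem{hanly} S.~V. Hanly, ``An algorithm for combined cell-site selection and power control to maximize cellular spread spectrum capacity,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~13, no.~7, 1995.
\bibitem{fm} G.~J. Foschini and Z.~Miljanic, ``A simple distributed autonomous power control algorithm and its convergence,'' \emph{IEEE Trans. Veh. Technol.}, vol.~42, no.~4, 1993.
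\bibitem{chiang} M.~Chiang, P.~Hande, T.~Lan, and C.~W. Tan, ``Power control in wireless cellular networks,'' \emph{Found. Trends Netw.}, vol.~2, no.~4, 2008.
\bibitem{sks} C.~Singh, A.~Kumar, and R.~Sundaresan, ``Combined base station association and power control in multi-channel cellular networks,'' arXiv:1112.1892, 2011.
\bibitem{hong} M.~Hong, A.~Garcia, J.~Barrera, and S.~G. Wilson, ``Joint access point selection and power allocation for uplink wireless networks,'' arXiv:1207.4393, 2012.
\bibitem{wong} W.~S. Wong, ``Concavity of the feasible signal-to-noise ratio region in power control problems,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~4, 2011.
\bibitem{ee} J.~S. Evans and D.~Everitt, ``Effective bandwidth-based admission control for multiservice CDMA cellular networks,'' \emph{IEEE Trans. Veh. Technol.}, vol.~48, no.~1, 1999.
\bibitem{kess} T.~Kesselheim, ``A constant-factor approximation for wireless capacity maximization with power control in the SINR model,'' in \emph{Proc. ACM-SIAM SODA}, 2011.
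\bibitem{ht} M.~M. Halld\'orsson and T.~Tonoyan, ``How well can graphs represent wireless interference?'' in \emph{Proc. ACM STOC}, 2015; arXiv:1411.1263.
\bibitem{ghw} O.~Goussevskaia, M.~M. Halld\'orsson, and R.~Wattenhofer, ``Algorithms for wireless capacity,'' \emph{IEEE/ACM Trans. Netw.}, vol.~22, no.~3, 2014.
\bibitem{rt} T.~Roughgarden and \'E.~Tardos, ``How bad is selfish routing?'' \emph{J. ACM}, vol.~49, no.~2, 2002.
\bibitem{sandholm} W.~H. Sandholm, ``Potential games with continuous player sets,'' \emph{J. Econ. Theory}, vol.~97, no.~1, 2001.
\bibitem{hp} S.~Har-Peled, \emph{Geometric Approximation Algorithms}. American Mathematical Society, 2011.
\bibitem{st} D.~B. Shmoys and \'E.~Tardos, ``An approximation algorithm for the generalized assignment problem,'' \emph{Math. Program.}, vol.~62, 1993.
\bibitem{fnv} M.~Frazier, F.~Nazarov, and I.~E. Verbitsky, ``Global estimates for kernels of Neumann series and Green's functions,'' \emph{J. London Math. Soc.}, vol.~90, no.~3, 2014.
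\bibitem{tovey} C.~A. Tovey, ``A simplified NP-complete satisfiability problem,'' \emph{Discrete Appl. Math.}, vol.~8, no.~1, 1984.
\end{thebibliography}
\end{document}
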